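\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\kmin}[2]{\underset{#2}{#1^{\mathrm{th}}\min}\,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Latency Upper Bound\\ for Hierarchical Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical coding protects a distributed computation from slow machines by using one code inside each group of workers and another across the groups. For identical groups with independent exponential computation and communication times, Park, Lee, Sohn, Suh and Moon proved an asymptotic upper bound on the expected total computation time, as the groups grow at a fixed inner code rate below one. Their proof controls the slowest group through Hoeffding's inequality and a union bound. We give a proof of a few lines that needs neither: a group, together with its link to the master, is stochastically no slower than the link alone plus a constant delay. The argument also makes the error term explicit and independent of the number of groups. That term can be dropped if the communication rate is at most the worker rate.
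\end{abstract}

\section{Introduction}

A computation that is spread over many workers can be held up by a few slow ones, known as stragglers. Coded computation \cite{Lee18} avoids waiting for them. When a linear task is encoded with an $(n,k)$ maximum distance separable (MDS) code, the first $k$ of the $n$ results determine the answer. The latency is then an order statistic, and for independent, identical exponential workers its mean has a closed form.

Park, Lee, Sohn, Suh and Moon \cite{Park18} adapted this idea to workers that sit in racks, with an $(n_1,k_1)$ code in each rack and an $(n_2,k_2)$ code across the racks. The latency is now an order statistic of sums, and each sum contains another order statistic. The main estimate of their analysis \cite[Theorem~2]{Park18} says that, in the exponential model and for large racks, the expected latency is asymptotically at most the sum of the expected latencies of the two levels taken separately. This suggests looking for a direct comparison with a system that has only one level.

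\subsection{Contribution}

We prove the bound by such a comparison, in the model analyzed in \cite{Park18}: the groups are identical, and all worker and link times are independent and exponential, with rates $\mu_1$ and $\mu_2$ respectively. The observation is that a random delay $S$ in front of an exponential link can be replaced, for the purpose of an upper bound, by the constant $\mu_2^{-1}\log\E[e^{\mu_2S}]$. For a group of workers this expectation is an explicit product. After the replacement, only an order statistic of exponential variables remains.

The conclusion, Theorem~\ref{thm:upper}, is stronger than the original. For fixed $\mu_1$, $\mu_2$ and $k_1/n_1<1$, the error $o(1)$ becomes $O(1/k_1)$, uniformly over all outer codes. If $\mu_2\le\mu_1$, no error term is needed (Remark~\ref{rem:noerror}). The other theorem of \cite{Park18} is a lower bound that follows from a single count. We recall it for completeness and claim no simplification of it.

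\subsection{Related Work}

The proof in \cite[Appendix~C]{Park18} builds on the analysis of product codes in \cite{Lee17}. It sets a deadline with a tuning constant, approximates the probability that a worker misses it, and applies Hoeffding's inequality within a group. It then takes a union bound over the groups and separately bounds the expected latency on the event that some group is late. As written, this covers $n_2$ up to any fixed power of $k_1$. None of these steps is needed below.

Kim, Sohn and Moon \cite[Lemmas~1 and~3]{Kim19} later found the limiting expected latency of the slowest of a fixed number of groups, starting from the asymptotic normality of order statistics. For $n_2=o(k_1)$ a standard variance estimate also suffices, and we use it in the Appendix to check tightness. An argument that waits for the slowest group cannot be uniform in $n_2$, because the expected latency of that group diverges as $n_2\to\infty$. For a related model without groups, Han, Sohn and Moon \cite{Han19} bound the latency by sums of separate order statistics of the computation and communication times.

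Our ingredients are classical. The representation \eqref{eq:renyi} is R\'enyi's \cite{Renyi53}. The conditioning in \eqref{eq:tail} is, on a logarithmic scale, the elementary Pareto case of the computation behind Breiman's lemma \cite{Breiman65}. Exponential tail bounds are routine in stochastic network calculus, where they have been applied to systems that wait for a subset of their servers \cite{Fidler16} and read as domination by a shifted exponential variable (see, e.g., \cite{Fan26}). What we add is the use of this comparison for hierarchical coding, with the exponent set equal to the link rate. We know of no earlier proof of the bound along these lines.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $H_n=\sum_{l=1}^n 1/l$, with $H_0=0$. The operator $k^{\mathrm{th}}\min$ returns the $k$th smallest entry of a list. Logarithms are natural.

\section{Hierarchical Coded Computation}

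We recall the $(n_1,k_1)\times(n_2,k_2)$ scheme of \cite{Park18}, where $1\le k_1\le n_1$ and $1\le k_2\le n_2$. A master is connected to $n_2$ groups, each made of a submaster and $n_1$ workers. To compute a product $\mathbf{A}\mathbf{x}$, one cuts $\mathbf{A}$ into $k_2$ row blocks and encodes them into $n_2$ blocks, one per group. The block of each group is cut into $k_1$ pieces, which are encoded into $n_1$ pieces, one per worker. Both codes are MDS.

Every worker multiplies its piece by $\mathbf{x}$. A submaster that has heard from $k_1$ workers decodes the product for its block and forwards it. The computation ends when $k_2$ such products have reached the master.

\section{Latency Analysis}

We need one fact about order statistics \cite{Renyi53}. Let $X_1,\dots,X_n$ be independent exponential clocks of rate $\mu$. By memorylessness, when $l$ clocks are still running, the wait for the next one to ring is exponential with rate $l\mu$ and independent of the past. Hence
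\begin{equation}\label{eq:renyi}
\kmin{k}{j\in[n]}X_j\ \overset{d}{=}\ \sum_{l=n-k+1}^{n}\frac{Z_l}{l\mu},
\end{equation}
where the $Z_l$ are independent exponential variables of rate $1$. Recall that $\E[e^{sZ_l}]=1/(1-s)$ for $s<1$.

The following model, from \cite{Park18}, is assumed throughout. Worker $j$ of group $i$ finishes at time $T_{i,j}$, which is exponential with rate $\mu_1>0$. Forwarding the result of group $i$ takes time $T_i^{(c)}$, which is exponential with rate $\mu_2>0$. All these variables are independent. The intra-group latencies and the total computation time are
\begin{equation}\label{eq:model}
S_i=\kmin{k_1}{j\in[n_1]}T_{i,j},\qquad
T=\kmin{k_2}{i\in[n_2]}\bigl(S_i+T_i^{(c)}\bigr).
\end{equation}
We do not sort the groups by speed, so the sums $S_i+T_i^{(c)}$ are independent and identically distributed (i.i.d.). By \eqref{eq:renyi}, the expected latency of the links alone is
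\begin{equation}\label{eq:D}
D:=\E\Bigl[\kmin{k_2}{i\in[n_2]}T_i^{(c)}\Bigr]
=\frac{H_{n_2}-H_{n_2-k_2}}{\mu_2}.
\end{equation}

\subsection{Lower Bound}

The next statement and its argument are due to Park et al., and neither is used later. Write $T_{(m)}$ for the time at which $m$ workers in the whole system have finished.

\begin{theorem}[{\cite[Theorem~1]{Park18}}]\label{thm:lower}
In the model \eqref{eq:model},
\[
\E[T]\ge\E\Bigl[\kmin{k_2}{i\in[n_2]}\bigl(T_{(ik_1)}+T_i^{(c)}\bigr)\Bigr].
\]
\end{theorem}

\begin{IEEEproof}
Let $S_{(i)}$ be the $i$th smallest intra-group latency. The link times are i.i.d.\ and independent of the workers, so replacing $S_i$ by $S_{(i)}$ in the definition of $T$ preserves its law. At least $ik_1$ workers are done at time $S_{(i)}$, so $S_{(i)}\ge T_{(ik_1)}$.
\end{IEEEproof}

\subsection{Upper Bound}

Inequality \eqref{eq:asym} below, with $o(1)$ in place of $O(1/k_1)$, is \cite[Theorem~2]{Park18}.\footnote{The leading term is printed there as $[\log(1+\delta_1)/\delta_1]/\mu_1$. The logarithm applies to the whole quotient, as equation (13) of \cite{Park18} shows. The other reading would be false: for $\delta_1=1/2$ and $n_2=k_2=1$, \eqref{eq:renyi} gives $\E[T]-D\to(\log3)/\mu_1$, and $\log 3>2\log(3/2)$.}

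\begin{theorem}\label{thm:upper}
In the model \eqref{eq:model}, put $\rho=\mu_2/\mu_1$. If $n_1-k_1>\rho$, then for all $1\le k_2\le n_2$,
\begin{equation}\label{eq:finite}
\E[T]\le\frac1{\mu_1}\log\frac{n_1-\rho}{n_1-k_1-\rho}
+\frac{H_{n_2}-H_{n_2-k_2}}{\mu_2}.
\end{equation}
In particular, fix any $\mu_1,\mu_2,\delta_1>0$ and let $n_1=(1+\delta_1)k_1$. As $k_1\to\infty$,
\begin{equation}\label{eq:asym}
\E[T]\le\frac1{\mu_1}\log\frac{1+\delta_1}{\delta_1}
+\frac{H_{n_2}-H_{n_2-k_2}}{\mu_2}+O\Bigl(\frac1{k_1}\Bigr),
\end{equation}
where the error term does not depend on $n_2$ or $k_2$.
\end{theorem}

\begin{IEEEproof}
Let $a$ be the first term on the right of \eqref{eq:finite}. By \eqref{eq:renyi},
\begin{equation}\label{eq:mgf}
\begin{split}
\E[e^{\mu_2S_i}]&=\prod_{l=n_1-k_1+1}^{n_1}\frac{l}{l-\rho}\\
&\le\exp\Bigl(\int_{n_1-k_1}^{n_1}\frac{\rho\,dx}{x-\rho}\Bigr)=e^{\mu_2a},
\end{split}
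\end{equation}
because $\log\frac{l}{l-\rho}\le\frac{\rho}{l-\rho}\le\frac{\rho}{x-\rho}$ for $x\in[l-1,l]$.

We have $\Pr[T_i^{(c)}>x]=\min\{1,e^{-\mu_2x}\}$ for every real $x$. Conditioning on $S_i$ and using \eqref{eq:mgf}, we get, for every $t$,
\begin{equation}\label{eq:tail}
\begin{split}
\Pr[S_i+T_i^{(c)}>t]&=\E\bigl[\min\{1,e^{\mu_2(S_i-t)}\}\bigr]\\
&\le\min\{1,e^{\mu_2(a-t)}\}\\
&=\Pr[a+T_i^{(c)}>t].
\end{split}
\end{equation}

Now $T>t$ means that more than $n_2-k_2$ of the i.i.d.\ sums $S_i+T_i^{(c)}$ exceed $t$. The upper tail of a binomial law increases with its success probability, so \eqref{eq:tail} gives
\[
\Pr[T>t]\le\Pr\Bigl[a+\kmin{k_2}{i\in[n_2]}T_i^{(c)}>t\Bigr].
\]
Integrating over $t\ge0$ yields $\E[T]\le a+D$, which is \eqref{eq:finite}.

If $n_1=(1+\delta_1)k_1$, this applies for all $k_1>\rho/\delta_1$, with
$a=\frac1{\mu_1}\log\frac{1+\delta_1-\rho/k_1}{\delta_1-\rho/k_1}$.
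Hence \eqref{eq:asym} follows.
\end{IEEEproof}

\begin{remark}\label{rem:noerror}
Suppose that $\mu_2\le\mu_1$, which is the case of slow cross-rack links, and that $n_1>k_1$. Then $1-\rho/l\ge(1-1/l)^\rho$ by Bernoulli's inequality, so the product in \eqref{eq:mgf} is at most $\bigl(n_1/(n_1-k_1)\bigr)^\rho$ by telescoping. The rest of the proof applies with $a=\frac1{\mu_1}\log\frac{n_1}{n_1-k_1}$. Thus \eqref{eq:asym} holds for every $k_1$ with no error term.
\end{remark}

\subsection{Evaluation of Bounds}

The nonasymptotic bound in \cite[Lemma~2]{Park18} is $\E[T]-D\le H_{n_1n_2}/\mu_1$. The examples in \cite[Fig.~6]{Park18} have $\mu_1=10$, $\mu_2=1$, $n_2=10$ and $n_1=2k_1$. For them that bound is about $0.519$ at $k_1=5$ and $0.928$ at $k_1=300$. Inequality \eqref{eq:finite} gives about $0.0703$ and $0.0693$.

The next lemma, which plays no part in the proof above, shows that little has been lost. The constant in \eqref{eq:asym} cannot be lowered, and the moment in \eqref{eq:mgf} determines the best bound on $\E[T]-D$ that holds for all outer codes.

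\begin{lemma}\label{lem:tight}
Fix $\mu_1$ and $\mu_2$ in the model \eqref{eq:model}.
\begin{enumerate}
\item If $\delta_1>0$ is fixed, $n_1=(1+\delta_1)k_1$ and $n_2=o(k_1)$, then $\E[T]-D\to\frac1{\mu_1}\log\frac{1+\delta_1}{\delta_1}$ as $k_1\to\infty$.
\item If $n_1$ and $k_1$ are fixed and $n_1-k_1>\rho$, then
\[
\sup_{1\le k_2\le n_2<\infty}\bigl(\E[T]-D\bigr)=\frac1{\mu_2}\log\E[e^{\mu_2S_1}].
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The argument is deferred to the Appendix.
\end{IEEEproof}

\appendices
\section{Proof of Lemma~\ref{lem:tight}}

For the first part we use a standard variance estimate for extremes (cf.\ \cite[Ch.~4]{David03}). By \eqref{eq:renyi}, the mean $m=\E[S_1]$ tends to $\frac1{\mu_1}\log\frac{1+\delta_1}{\delta_1}$, and $\operatorname{Var}(S_1)\le1/(\mu_1^2\delta_1^2k_1)$. Replacing every $S_i$ by $m$ changes $T$ by at most $\max_i|S_i-m|$. Therefore
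\begin{align*}
|\E[T]-m-D|&\le\E\Bigl[\Bigl(\sum_{i\in[n_2]}(S_i-m)^2\Bigr)^{1/2}\Bigr]\\
&\le\sqrt{n_2\operatorname{Var}(S_1)}\to0.
\end{align*}

For the second part, call the right side $a^*$. The proof of Theorem~\ref{thm:upper} works with $a^*$ in place of $a$, so the supremum is at most $a^*$. Conversely, take $k_2=n_2$ and $0\le b<a^*$. By the first line of \eqref{eq:tail} and monotone convergence,
\[
e^{\mu_2t}\Pr[S_1+T_1^{(c)}>t]=\E[e^{\mu_2\min\{S_1,t\}}]\to e^{\mu_2a^*}
\]
as $t\to\infty$. Hence there is $t_0>0$, independent of $n_2$, such that $\Pr[S_1+T_1^{(c)}>t]\ge\Pr[b+T_1^{(c)}>t]$ for all $t\ge t_0$. By independence of the groups, the difference
\[
\Pr[T>t]-\Pr\bigl[b+\max_iT_i^{(c)}>t\bigr]
\]
is nonnegative for $t\ge t_0$. For $0\le t<t_0$ it is at least $-\Pr[T\le t_0]\ge-(1-e^{-\mu_2t_0})^{n_2}$. Integration gives
\[
\E[T]-D\ge b-t_0(1-e^{-\mu_2t_0})^{n_2}.
\]
Letting $n_2\to\infty$ and then $b\uparrow a^*$ shows that the supremum is at least $a^*$.

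\begin{thebibliography}{10}

\bibitem{Lee18}
K.~Lee, M.~Lam, R.~Pedarsani, D.~Papailiopoulos, and K.~Ramchandran, ``Speeding up distributed machine learning using codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~3, pp.~1514--1529, 2018.

\bibitem{Park18}
H.~Park, K.~Lee, J.~Sohn, C.~Suh, and J.~Moon, ``Hierarchical coding for distributed computing,'' arXiv:1801.04686, 2018.

\bibitem{Lee17}
K.~Lee, C.~Suh, and K.~Ramchandran, ``High-dimensional coded matrix multiplication,'' in \emph{Proc. IEEE ISIT}, 2017, pp.~2418--2422.

\bibitem{Kim19}
M.~Kim, J.~Sohn, and J.~Moon, ``Coded matrix multiplication on a group-based model,'' arXiv:1901.05162, 2019.

\bibitem{Han19}
D.-J.~Han, J.~Sohn, and J.~Moon, ``Coded distributed computing over packet erasure channels,'' arXiv:1901.03610, 2019.

\bibitem{Renyi53}
A.~R\'enyi, ``On the theory of order statistics,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~4, pp.~191--231, 1953.

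\bibitem{Breiman65}
L.~Breiman, ``On some limit theorems similar to the arc-sin law,'' \emph{Theory Probab. Appl.}, vol.~10, no.~2, pp.~323--331, 1965.

\bibitem{Fidler16}
M.~Fidler and Y.~Jiang, ``Non-asymptotic delay bounds for $(k,l)$ fork-join systems and multi-stage fork-join networks,'' in \emph{Proc. IEEE INFOCOM}, 2016, arXiv:1512.08354.

\bibitem{Fan26}
W.~Fan \emph{et al.}, ``Monotone refinement of stochastic packet-delay tail bounds via exact queue dynamics,'' arXiv:2611.40841, 2026.

\bibitem{David03}
H.~A.~David and H.~N.~Nagaraja, \emph{Order Statistics}, 3rd~ed. Wiley, 2003.

\end{thebibliography}

\end{document}
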